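# When can measurement error explain the black–white mobility gap? An exact answer for transition probabilities under totally positive errors

Claude

*Autonomous unpublished manuscript*

Black sons are less likely than white sons to pass a given income percentile even when measured parental income is the same. Because income is a noisy indicator of family status, such a gap can arise when race plays no role in transmission. We determine exactly when this explanation fits the data in a nonparametric model. The outcome is binary, latent status is scalar and monotonically related to race and to the outcome, and the measurement is nondifferential and totally positive of order three. No second measurement is needed. Under an overlap condition, a race-blind explanation exists if and only if the familiar sign restrictions hold together with two explicit polynomial inequalities for every three ordered income bands. If the latent racial odds ratio is constant across status, the same inequalities give its sharp identified set in closed form. For a discrete measurement, we also give sharp bounds on the extremes of latent status within each band. Finally, we provide a finite-sample confidence set.

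**KEYWORDS.** Intergenerational mobility, black–white mobility gap, measurement error, total positivity, partial identification.

**JEL CLASSIFICATION.** C14, J15, J62.

## 1. INTRODUCTION

A central fact about racial inequality in the United States is that black and white children from families with similar incomes fare differently as adults. Bhattacharya and Mazumder (2011) estimated that 71 percent of white sons, but only 45 percent of black sons, leave the bottom quartile. Chetty, Hendren, Jones, and Porter (2020) found a gap throughout the parental income distribution.

This fact has two readings. Race may matter for transmission itself. Alternatively, transmission may depend only on an underlying family status that income measures imperfectly, as in Clark (2014). White families would then have higher status than black families with the same measured income, and a race-blind process would produce a gap. The first reading locates the disadvantage in the child's generation, while the second treats it as entirely inherited. The same ambiguity arises whenever a covariate, such as a test score, is used to account for the gap.

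Bhattacharya and Mazumder (2011, Section 3.3) observed that their measures are unaffected by errors that preserve ranks. We ask what happens when errors do not preserve ranks. Which race-specific transition probabilities could a race-blind process have generated, and which could it not? In linear models, direct and reverse regression answer this question. Outside such models, certain sign restrictions are known to be necessary. To our knowledge, no complete answer has been available for a single measurement that takes more than two values.

We give a complete answer under the following assumptions. The outcome is a binary transition indicator, and both races and both outcomes occur at every value of the measurement. Latent status is scalar, with an arbitrary distribution, and is monotonically related to race and to the outcome. Given status, the measurement is independent of race and of the outcome. Its joint distribution with status is totally positive of order three. This class includes rank-preserving errors, normal and logistic errors of any size, and any monotone recoding of the result.

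Our main theorem shows that the empirical content of this model consists of the known sign restrictions and two further polynomial inequalities. These inequalities involve only three income bands at a time. They suffice for any number of bands, and for continuous income. For finitely many bands, the proof constructs the latent model by solving one quadratic equation per band.

The theorem also yields a nonparametric counterpart of the classical errors-in-variables bounds. If the white–black odds ratio given status is constant, its sharp identified set is an interval with explicit endpoints. In one example, an observed odds ratio of 2 implies a latent odds ratio between 1.58 and 2, although the sign restrictions allow every value in $(0,2]$. By contrast, when the observed log odds of race and of success are linear and increasing in the measurement, a constant gap of any size can be explained away. For a discrete measurement, we further find the sharp bounds on how high and how low latent status must reach within each band.

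Three limits should be kept in mind. First, we treat one outcome threshold at a time, not a full transition matrix. Second, a violation rejects race-blindness only jointly with the maintained assumptions, and does not establish a causal effect of race. Third, our numerical examples are constructed, not estimated.

Section 2 reviews earlier work and Section 3 defines the parameters. Section 4 states the results, Section 5 illustrates them, and Section 6 concludes. Proofs are in the Appendixes.

## 2. RELATED LITERATURE

Bhattacharya and Mazumder (2011) developed inference for race-specific mobility conditional on continuous covariates. Lai, Shih, and Chen (2025) extended their upward mobility measure to a single parental rank. Both papers concern measured variables. Nybom and Stuhler (2017) studied the biases in rank measures caused by imperfect income data, and Millimet, Li, and Roychowdhury (2020) bounded transition matrices under limits on misclassification. Del Pizzo, Nybom, and Stuhler (2026) review indirect estimators of mobility. Rothstein and Wozny (2013) showed that permanent income accounts for more of the black–white test score gap than current income does.

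In linear models, the relevant bounds go back to Frisch (1934) and Klepper and Leamer (1984). Goldberger (1984) examined reverse regression as a measure of discrimination, and Bollinger (2003) applied errors-in-variables bounds to the black–white wage gap. Nonparametric point identification is possible with auxiliary measurements and rank or completeness conditions (Hu (2008), Hu and Schennach (2008), Miao, Geng, and Tchetgen Tchetgen (2018)). We impose no such condition and place no limit on the number of latent types. Ogburn and VanderWeele (2013) used monotonicity to sign the bias from a mismeasured control, and our Condition B is a result of that kind.

The closest work concerns monotone latent variable models. In the race-blind case, our Conditions A and B are among the necessary conditions of Holland and Rosenbaum (1986). Junker and Ellis (1997) characterized such models when infinitely many indicators are observed. For three binary variables, the sign restrictions are sufficient, by the description of two-class mixtures in Allman, Rhodes, Sturmfels, and Zwiernik (2015). We allow one of the three variables to be arbitrary. The sign restrictions then cease to be sufficient, and we identify exactly what must be added.

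Several of our tools are classical. Lemma 1 is essentially the two-class solution of Lazarsfeld and Henry (1968). The necessity argument uses the variation-diminishing property of totally positive kernels (Karlin (1968)). Our extremal latent models are analogous to the principal representations of moment theory (Karlin and Studden (1966)). The polynomial $D_{01}D_{10}-D_{00}D_{11}$ below is, up to sign, the hyperdeterminant of a $2\times2\times3$ array (Gelfand, Kapranov, and Zelevinsky (1994)).

## 3. PARAMETERS OF INTEREST

### 3.1 Conditional transition probabilities

Let $Y_1$ be the son's income, with c.d.f. $F_1$. For a fixed $s\in(0,1)$, let $Y:=1\{F_1(Y_1)>s\}$. Let $R=1$ for white families and $R=0$ for black families. Let $X$ be a real-valued measurement, such as parental income rank or a test score. Its distribution is unrestricted. All probabilities may be taken within a subpopulation defined by other covariates.

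For an interval $I$, define the *table*
$$
v(I)=(v_{00},v_{01},v_{10},v_{11}),\qquad v_{ry}:=\Pr(X\in I,\ R=r,\ Y=y).
$$
The black and white transition probabilities in the band $I$ are $v_{01}/(v_{00}+v_{01})$ and $v_{11}/(v_{10}+v_{11})$. The table also records the racial composition of the band. We write $I<I'$ if every point of $I$ lies below every point of $I'$. We maintain the following overlap condition.

**CONDITION O.** $\Pr(R=r,Y=y\mid X)>0$ almost surely, for all $r,y\in\{0,1\}$.

### 3.2 Latent status and the latent gap

**DEFINITION.** For $\omega>0$, an *$\omega$-explanation* is a joint distribution of $(X,R,Y)$ and a real variable $\Theta$ that reproduces the observed distribution of $(X,R,Y)$ and satisfies the following.

**L1.** $X$ is independent of $(R,Y)$ given $\Theta$.

**L2.** For some nondecreasing functions $a,b:\mathbb R\to[0,1]$,
$$
\Pr(R=r,Y=y\mid\Theta)\ \propto\ a(\Theta)^r(1-a(\Theta))^{1-r}\,b(\Theta)^y(1-b(\Theta))^{1-y}\,\omega^{ry}.
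$$

**L3.** For $k\le3$ and all intervals $I_1<\dots<I_k$ and $B_1<\dots<B_k$,
$$
\det\big[\Pr(X\in I_i,\ \Theta\in B_l)\big]_{i,l\le k}\ \ge\ 0 .
$$

In L2, $b(\Theta)$ is the transition probability of black sons at status $\Theta$, and the odds of white sons are $\omega$ times as large. The function $a$ is the white share among those with $Y=0$. Thus L2 is a logit model with an unknown monotone effect of status and a constant latent odds ratio $\omega$.

When $\omega=1$, race is independent of the outcome given status, and $a$ is simply the white share. We call such an explanation *race-blind*. Our object of interest is the identified set
$$
\Omega:=\{\omega>0:\ \text{an }\omega\text{-explanation exists}\}.
$$
Measurement error can account for the entire gap precisely when $1\in\Omega$.

### 3.3 Measurement error

Assumption L1 says that the measurement works in the same way for both races and has no bearing on the outcome once status is known.

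Assumption L3 is total positivity of order three. For $k=2$ it is the monotone likelihood ratio property. The case $k=3$ ensures that a single-peaked function of status has a single-peaked regression on the measurement.

L3 holds whenever $X=g(\Theta+\varepsilon)$, where $g$ is nondecreasing and $\varepsilon$ is an independent normal, logistic, Laplace, or extreme value error, or is zero. It also holds when $X$ given $\Theta$ belongs to a one-parameter natural exponential family (Karlin (1968)). Ranking, rounding, and top-coding are therefore allowed. L3 generally excludes gross errors, such as occasionally replacing a family's income by a random draw from the population.

## 4. IDENTIFICATION AND INFERENCE

### 4.1 Testable implications

Take intervals $I_1<I_2<I_3$, possibly empty, and let $u,v,w$ be their tables. Stack these as the rows of a $3\times4$ matrix, with columns in the order $00,01,10,11$. Let $D_c$ be the determinant left after deleting column $c$. Each condition below is required for every such triple.

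**CONDITION A.** $u_c\,v_{c'}\ge u_{c'}\,v_c$ whenever $c\le c'$ coordinatewise.

**CONDITION B($\omega$).** $v_{00}v_{11}\ge\omega\,v_{01}v_{10}$.

**CONDITION C($\omega$).**
$$
D_{01}D_{10}\ \ge\ \omega\,D_{00}D_{11},\tag{1}
$$
$$
v_{01}D_{01}+v_{10}D_{10}\ \ge\ 0.\tag{2}
$$

Condition A says that each race's transition probability is nondecreasing in $X$, and that so is the white share among sons with a given outcome. The latter is the sign restriction from reverse regression. Condition B says that the observed odds ratio is at least the latent one, which is the restriction from direct regression.

Condition C has a more visual counterpart.

**CONDITION C′($\omega$).** There are no real numbers $p,q$ for which
$$
E\big[\omega^{-RY}(R-p)(Y-q)\,1\{X\in I\}\big]
$$
is negative at $I=I_1$, positive at $I=I_2$, and negative at $I=I_3$.

**THEOREM 1.** *Suppose Condition O holds, and let $\omega>0$. The following are equivalent.*

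*(i) An $\omega$-explanation exists.*

*(ii) Conditions A, B($\omega$), and C($\omega$) hold.*

*(iii) Conditions A, B($\omega$), and C′($\omega$) hold.*

*The explanation can then be chosen so that L3 holds for every $k$.*

*If $X$ takes finitely many values, merge adjacent values with proportional tables, leaving $J$ bands. It then suffices to check B on each band, A on consecutive pairs, and C on consecutive triples. In this case $\Theta$ can be chosen to take at most $\max(J,2)$ values.*

For the proof, see Appendixes A and B. The idea is as follows. The line through the tables of two consecutive bands can be extended until it reaches a table with odds ratio $\omega$. We take that table as a latent class. Each band is then a mixture of the preceding band and one new class, which produces a totally positive measurement. The only remaining question is whether the classes appear in increasing order, and Condition C ensures that they do.

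Order three in L3 matters for necessity. Suppose $\omega=1$, $X$ takes three values, and there are three distinct status classes with $a=b$. The left side of (2) then has the sign of the determinant of the joint probability matrix of $(X,\Theta)$. That determinant can be negative when only the monotone likelihood ratio property holds.

### 4.2 Sharp bounds on the latent gap

Conditions B and C are linear in $\omega$, so Theorem 1 gives $\Omega$ directly. Define
$$
\omega_L:=\sup_{D_{00}D_{11}<0}\frac{D_{01}D_{10}}{D_{00}D_{11}},\qquad
\omega_U:=\min\left\{\inf_{v\ne0}\frac{v_{00}v_{11}}{v_{01}v_{10}},\ \inf_{D_{00}D_{11}>0}\frac{D_{01}D_{10}}{D_{00}D_{11}}\right\}.
$$
The extrema run over ordered triples of intervals, with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$.

**COROLLARY 1.** *Suppose Condition O holds. If Condition A or inequality (2) fails, or if some triple has $D_{01}D_{10}<0=D_{00}D_{11}$, then $\Omega$ is empty. Otherwise,*
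$$
\Omega=\{\omega>0:\ \omega_L\le\omega\le\omega_U\}.
$$
*For finitely supported $X$, the single bands and consecutive triples of Theorem 1 suffice.*

The bounds use no information about the reliability of $X$.

### 4.3 How far the errors must reach

When an explanation exists, one may ask how much hidden heterogeneity it needs. Let $X$ take the values $1,\dots,J$, where $J\ge2$ and consecutive tables are not proportional. Let $z_j$ be the table of the value $j$ with its entry $11$ divided by $\omega$.

For a table $z$, put $Q(z):=z_{00}z_{11}-z_{01}z_{10}$. For nonnegative $z\neq0$, define its *margins* as
$$
M(z):=\frac{(z_{10}+z_{11},\ z_{01}+z_{11})}{z_{00}+z_{01}+z_{10}+z_{11}}.
$$
Let $t_j$ and $t_j'$ be the smallest nonnegative roots of $Q(z_j-tz_{j-1})=0$ and $Q(z_j-tz_{j+1})=0$, respectively. Set
$$
(a_j^+,b_j^+):=M(z_j-t_jz_{j-1})\quad(j\ge2),\qquad
(a_j^-,b_j^-):=M(z_j-t_j'z_{j+1})\quad(j<J).
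$$

**THEOREM 2.** *In this setting, suppose Condition O holds and $\omega\in\Omega$.*

*(i) In every $\omega$-explanation, the essential suprema of $a(\Theta)$ and $b(\Theta)$ given $X=j$ are at least $a_j^+$ and $b_j^+$, for $j\geq 2$. Their essential infima are at most $a_j^-$ and $b_j^-$, for $j<J$.*

*(ii) One $\omega$-explanation attains all the bounds on the suprema simultaneously. There is also one that attains all the bounds on the infima.*

See Appendix C for the proof. In particular, suppose $a_j^+>a_k^-$ or $b_j^+>b_k^-$ for some $j<k$. Then, in every explanation, a random family from band $j$ has higher status than a random family from band $k$ with positive probability.

### 4.4 Inference

Suppose we have $n$ i.i.d. observations and $F_1$ is continuous. Form sample tables $\hat v(I)$, counting as successes the sons whose income exceeds the $\lceil ns\rceil$th order statistic. For $\alpha\in(0,1)$, put
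$$
\delta_n:=3\sqrt{\frac{\log(10/\alpha)}{2n}}+\frac1n .
$$
Let $\hat\Omega$ contain those $\omega>0$ for which every ordered triple of sample tables lies entrywise within $\delta_n$ of some triple satisfying A, B($\omega$), and C($\omega$). This set depends on $X$ and $Y_1$ only through their sample ranks.

**PROPOSITION 1.** *Under these sampling assumptions and Condition O, $\Pr(\Omega\subseteq\hat\Omega)\ge1-\alpha$ for every $n$. For every compact $K\subset(0,\infty)$ disjoint from $\Omega$, $\Pr(\hat\Omega\cap K=\emptyset)\to1$.*

The proof is in Appendix D. Rejecting when $1\notin\hat\Omega$ gives a test of level $\alpha$. It is consistent against every distribution that satisfies these assumptions and has no race-blind explanation. The test is conservative, and we make no claim of efficiency.

## 5. ILLUSTRATIONS

### 5.1 A gap concentrated in the middle

Consider three bands in which the white share and the pooled transition probability are both $0.4$, $0.5$, and $0.6$. There is no racial gap in the outer bands. In the middle band, the white transition probability exceeds the black one by $d\ge0$.

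Conditions A and B(1) hold for all $d\le0.20$. Normalizing each table to sum to one gives $D_{00}=D_{11}=0$ and $D_{01}=D_{10}=0.05(0.04-d)$. A race-blind explanation therefore exists if and only if $d\le0.04$. A gap above 4 and up to 20 percentage points passes both sign tests but has no such explanation.

### 5.2 A constant gap that cannot be explained away

In Table 1, the observed odds ratio is 2 in every band, and Condition A holds. The sign restrictions alone permit any $\omega\in(0,2]$.

TABLE 1. A constructed population with three income bands.

| Band | Table, up to scale | White share | Black transition probability | White transition probability |
|---|---|---|---|---|
| Low | $(4,4,4,8)$ | 0.60 | 0.50 | 0.67 |
| Middle | $(4,5,12,30)$ | 0.82 | 0.56 | 0.71 |
| High | $(4,7,16,56)$ | 0.87 | 0.64 | 0.78 |

Here $(D_{00},D_{01},D_{10},D_{11})=(456,480,-72,-48)$. Inequality (2) holds, and Corollary 1 gives
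$$
\Omega=[30/19,\ 2]\approx[1.58,\ 2].
$$
Within the model, at least 65 percent of the observed log odds ratio remains after conditioning on true status, however noisy income may be. The information comes from curvature. Racial composition changes mainly between the lower two bands, while the odds of success change more between the upper two.

### 5.3 A constant gap that can always be explained away

Suppose instead that
$$
\Pr(R=r,Y=y\mid X=x)\ \propto\ \exp\{r(\gamma_0+\gamma x)+y(\beta_0+\beta x)\}\,\omega_0^{ry},\qquad \gamma,\beta>0 .
$$
Then $\Omega=(0,\omega_0]$, whatever the distribution of $X$. Condition B, applied to shrinking intervals, gives the upper bound, and $\Theta=X$ attains it.

For $\omega<\omega_0$, put $\sigma^2:=\log(\omega_0/\omega)/(\gamma\beta)$ and
$$
h_{ry}(\theta):=\exp\{r(\gamma_0-\sigma^2\gamma^2/2+\gamma\theta)+y(\beta_0-\sigma^2\beta^2/2+\beta\theta)\}\,\omega^{ry}.
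$$
Given $X=x$, draw $\Theta$ from the density proportional to $e^{-(\theta-x)^2/(2\sigma^2)}\sum_{r,y}h_{ry}(\theta)$. Then draw $(R,Y)$ with probabilities proportional to $h_{ry}(\Theta)$. A Gaussian integral shows that this reproduces the data, and L3 holds because the Gaussian kernel is totally positive.

Theorem 2 shows what such an explanation requires. Let $X$ index deciles, and take $\gamma_0=\beta_0=0$, $e^\gamma=e^\beta=1.2$, $\omega_0=2$, and $\omega=1$. The odds corresponding to $a_j^+$ and $a_k^-$ are $1.2^{j-1}\xi_+$ and $1.2^k\xi_-$, where $\xi_+\approx3.76$ and $\xi_-\approx0.638$ solve $\xi^2-4.4\xi+2.4=0$. For $j=2$ and $k=9$, these odds are $4.51$ and $3.29$. Every race-blind explanation must therefore place some second-decile families above some ninth-decile families.

## 6. CONCLUDING THOUGHTS

For a binary transition outcome with overlap, we have characterized the distributions that a monotone race-blind process can generate under nondifferential errors that are totally positive of order three. The answer depends on the shape of the transition and composition curves, and not only on the size of the gap. Some shapes refute the explanation or bound a constant latent gap tightly. With the log-linear shape of Section 5.3, a rejection requires additional information.

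Several questions remain open. Each outcome threshold must pass our test, but we do not know when a single latent variable can explain all thresholds together. We also have not characterized the model under monotone likelihood ratios alone, or with a latent odds ratio that varies with status.

The arguments use nothing specific to income. They apply whenever a binary outcome is compared across two groups after controlling for one noisy ordered variable, provided L1–L3 and overlap hold. Examples include loan approval given a credit score and the response to a test item given the score on the remaining items.

## APPENDIXES WITH PROOFS

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative, and *strictly totally positive* if they are all positive. We use three facts.

- Products of TN matrices are TN, by the Cauchy–Binet formula. The same holds for nonnegativity of minors up to a given order.
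- A nonnegative matrix is TN if no positive entry lies strictly above and strictly to the right of another, since only the identity permutation then contributes to a minor. We call it a *staircase* matrix.
- Every TN matrix is a limit of strictly totally positive matrices of the same size (Whitney (1952); see also Ando (1987)).

Write $S(a,b)$ for the table with entries $a^r(1-a)^{1-r}b^y(1-b)^{1-y}$. Every nonnegative $z\ne0$ with $Q(z)=0$ is a positive multiple of $S(M(z))$. Direct expansion gives
$$
Q\Big(\sum_k\lambda_kS(a_k,b_k)\Big)=\sum_{k<l}\lambda_k\lambda_l(a_l-a_k)(b_l-b_k).\tag{3}
$$
Define the linear functional $G_{p,q}(z):=\sum_{r,y}z_{ry}(r-p)(y-q)$.

Call a table *adjusted* once its entry $11$ has been divided by $\omega$. Adjustment divides $D_{00}$, $D_{01}$, and $D_{10}$ by $\omega$ and leaves $D_{11}$ unchanged. Hence A, B($\omega$), C($\omega$), and C′($\omega$) hold for the original tables exactly when A, B(1), C(1), and C′(1) hold for the adjusted tables. We work with adjusted tables and omit the argument 1.

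## APPENDIX A

### Two lemmas on tables

Call $(u,v)$ an *ordered pair* if $u$ and $v$ are strictly positive and not proportional, $Q(u)\ge0$, $Q(v)\ge0$, and the ratio $\rho_c:=v_c/u_c$ is nondecreasing in each coordinate of $c$.

**LEMMA 1.** *Let $(u,v)$ be an ordered pair. The equations $Q(v-tu)=0$ and $Q(u-t'v)=0$ have smallest nonnegative roots $t$ and $t'$, with $tt'<1$. The tables $v^+:=v-tu$ and $u^-:=u-t'v$ are nonnegative and nonzero, and*
$$
M(u^-)\le M(u)\le M(v)\le M(v^+)
$$
*coordinatewise. If $Q(v)>0$, then $v$ is a strictly positive combination of $u^-$ and $v^+$, and $M(u^-)<M(v)<M(v^+)$ in both coordinates.*

**PROOF.** The smallest and largest ratios are $\rho_{00}<\rho_{11}$. The table $v-\rho_{00}u$ is nonnegative with a zero in cell $00$, so $Q(v-\rho_{00}u)\le0$. Since $Q(v)\ge0$, the root $t$ exists and $t\le\rho_{00}$. Likewise, $t'\le1/\rho_{11}$. This gives $tt'<1$ and nonnegativity. Neither table vanishes, since $u$ and $v$ are not proportional.

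Next, let $z$ be a positive probability table with $Q(z)\ge0$. Any nondecreasing function on the four cells is a constant plus a nonnegative combination of the indicators of
$$
\{11\},\qquad\{r=1\},\qquad\{y=1\},\qquad\{01,10,11\}.
$$
Under $z$, each of these indicators has nonnegative covariance with $r$ and with $y$. Multiplying $z$ by a nonnegative nondecreasing function therefore weakly raises both margins, while a nonincreasing function weakly lowers them. Applying this to $u^-=(1-t'\rho)u$, $v=\rho u$, and $v^+=(1-t/\rho)v$ gives the stated ordering.

If $Q(v)>0$, then $t>0$ and $v=(tu^-+v^+)/(1-tt')$. By (3), both coordinates of $M(v^+)-M(u^-)$ are nonzero, hence positive. The last claim follows. ∎

**LEMMA 2.** *Let $(u,v)$ be an ordered pair with $Q(v)>0$, and let $w$ be any table. Write $(a^-,b^-):=M(u^-)$ and $(a^+,b^+):=M(v^+)$. Put $\Phi:=G_{a^+,b^-}$ and $\Psi:=G_{a^-,b^+}$, and consider the inequalities*
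$$
\Phi(w)\ge0,\qquad\Psi(w)\ge0.\tag{4}
$$

*(a) Condition C for $(u,v,w)$ is equivalent to (4).*

*(b) Condition C′ for $(u,v,w)$ implies (4).*

*(c) If (4) holds and $(v,w)$ is an ordered pair, then $M(v^+)\le M(w^+)$, where $w^+$ is formed from $(v,w)$ as in Lemma 1.*

**PROOF.** Put $\Delta_a:=a^+-a^->0$, $\Delta_b:=b^+-b^->0$, and $S^\pm:=S(a^\pm,b^\pm)$. The pairs $(u,v)$ and $(S^-,S^+)$ span the same plane, on which $\Phi$ and $\Psi$ vanish.

*Part (a).* Consider the linear map
$$
z\mapsto\big(G_{a^+,b^+}(z),\ -\Phi(z),\ -\Psi(z),\ G_{a^-,b^-}(z)\big).
$$
It is the Kronecker product of two $2\times2$ matrices with determinants $\Delta_a$ and $\Delta_b$, so its determinant is positive. It sends $u^-$ and $v^+$ to positive multiples of $(1,0,0,0)$ and $(0,0,0,1)$. Also, $\det(u^-,v^+,w,z)=(1-tt')\det(u,v,w,z)$. Hence there is a constant $\kappa>0$ such that, for every $z$,
$$
\det(u,v,w,z)=\kappa\,\{\Phi(w)\Psi(z)-\Psi(w)\Phi(z)\}.\tag{5}
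$$

Expansion along the last row shows that the left side of (5) is $\nu\cdot z$, where $\nu:=(-D_{00},D_{01},-D_{10},D_{11})$. Thus
$$
\nu_{ry}=\kappa\,\{\Phi(w)(r-a^-)(y-b^+)-\Psi(w)(r-a^+)(y-b^-)\}.
$$
Taking the determinant of this $2\times2$ array gives
$$
D_{01}D_{10}-D_{00}D_{11}=\kappa^2\Delta_a\Delta_b\,\Phi(w)\Psi(w).\tag{6}
$$

Now take $z^*:=(0,v_{01},-v_{10},0)$, so that $\nu\cdot z^*=v_{01}D_{01}+v_{10}D_{10}$. Writing $v=\lambda_-S^-+\lambda_+S^+$ with $\lambda_\pm>0$, we obtain
$$
\begin{aligned}
-\Phi(z^*)&=\lambda_-\,b^-(1-b^-)\Delta_a+\lambda_+\,a^+(1-a^+)\Delta_b,\\
\Psi(z^*)&=\lambda_-\,a^-(1-a^-)\Delta_b+\lambda_+\,b^+(1-b^+)\Delta_a.
\end{aligned}
$$
The first expression vanishes only if $b^-=0$ and $a^+=1$, which would force $v_{01}=0$. The second vanishes only if $a^-=0$ and $b^+=1$, which would force $v_{10}=0$. Both are therefore positive.

By (5), the left side of (2) is a combination of $\Phi(w)$ and $\Psi(w)$ with strictly positive coefficients. By (6), inequality (1) says that their product is nonnegative. Together, (1) and (2) are equivalent to (4).

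*Part (b).* The map $(p,q)\mapsto(G_{p,q}(S^-),G_{p,q}(S^+))$ vanishes at $(a^+,b^-)$ and at $(a^-,b^+)$. At both points, its Jacobian determinant has absolute value $\Delta_a\Delta_b>0$. Hence, arbitrarily near either point, there is a pair $(p,q)$ with $G_{p,q}(u)<0<G_{p,q}(v)$. If $\Phi(w)<0$ or $\Psi(w)<0$, such a pair near the corresponding point also has $G_{p,q}(w)<0$. This violates C′.

*Part (c).* Let $(a',b'):=M(w^+)$. By Lemma 1, $(a',b')\ge M(v)$, so $a'>a^-$ and $b'>b^-$. Since $w-w^+$ is a multiple of $v$, the inequalities (4) also hold for $w^+$. They read
$$
(a'-a^+)(b'-b^-)\ge0,\qquad(a'-a^-)(b'-b^+)\ge0.
$$
Therefore $a'\ge a^+$ and $b'\ge b^+$. ∎

## APPENDIX B

### Proof of Theorem 1

A *representation* of tables $z_1,\dots,z_J$ consists of nondecreasing functions $a,b$ with values in $[0,1]$ and finite measures $\mu_1,\dots,\mu_J$ on $\mathbb R$ such that
$$
z_j=\int S(a(\theta),b(\theta))\,\mu_j(d\theta).
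$$
We also require all minors of $[\mu_j(B_l)]$ of order at most three to be nonnegative whenever $B_1<B_2<\cdots$ are intervals.

**Step 1: Reduction to finite models.** Given an $\omega$-explanation and ordered intervals $I_j$, put $Z:=1+(\omega-1)ab$ and
$$
\mu_j(d\theta):=\Pr(X\in I_j,\ \Theta\in d\theta)/Z(\theta).
$$
The function $1/Z$ is positive, bounded, and monotone, so it is a uniform limit of positive step functions. By L3 and the Cauchy–Binet formula, the $\mu_j$ form a representation of the adjusted tables.

Now take any representation of three tables. Partition $\mathbb R$ into finitely many intervals $B_k$ on each of which $a$ and $b$ vary by at most $\epsilon$. The three tables are within $O(\epsilon)$ of
$$
\sum_kA_{ik}S(a_k,b_k),\qquad i=1,2,3,\tag{7}
$$
where $A_{ik}:=\mu_i(B_k)$ and $(a_k,b_k)$ is a value of $(a,b)$ on $B_k$. The matrix $A$ has three rows, so it is TN. Add zero columns if necessary so that it has at least three columns.

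After an arbitrarily small perturbation, $A$ is strictly totally positive and the sequences $a_k$ and $b_k$ are strictly increasing in $(0,1)$. Conditions A, B, C, and C′ are preserved under limits. It therefore suffices to prove them for tables $u,v,w$ of the form (7) with these strict properties.

**Step 2: Necessity.** By (3), $Q(u)>0$ and $Q(v)>0$, which gives B. Writing $\eta_k:=b_k^y(1-b_k)^{1-y}$, we have
$$
u_{0y}v_{1y}-u_{1y}v_{0y}=\sum_{k<l}(A_{1k}A_{2l}-A_{1l}A_{2k})\,\eta_k\eta_l\,(a_l-a_k)>0.
$$
The same holds with the roles of $r$ and $y$ exchanged. This proves A and shows that $(u,v)$ is an ordered pair.

To prove C′, fix $p,q$ and let $\phi_k:=(a_k-p)(b_k-q)$. The indices split into three consecutive blocks, possibly empty, on which $\phi_k$ is nonnegative, nonpositive, and nonnegative. Define
$$
N_{ih}:=\sum_{k\in\text{block }h}A_{ik}|\phi_k|.
$$
The matrix $N$ is the product of $A$ and a staircase matrix, so it is TN. The entries of $N(1,-1,1)^\top$ are $G_{p,q}(u)$, $G_{p,q}(v)$, and $G_{p,q}(w)$.

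Suppose these entries have strict signs $(-,+,-)$. Then so does $x:=\tilde N(1,-1,1)^\top$ for some nearby strictly totally positive $\tilde N$. By Cramer's rule, the first row of $\tilde N^{-1}$ has signs $(+,-,+)$. The first entry of $\tilde N^{-1}x$ is thus negative, although it equals 1. This contradiction proves C′.

Condition C now follows from parts (b) and (a) of Lemma 2. Hence (i) implies (ii) and (iii).

**Step 3: Sufficiency for finitely many bands.** Let $z_1,\dots,z_J$ be the adjusted tables after merging. They are positive by Condition O. Assume B for each band, A for consecutive pairs, and either C or C′ for consecutive triples.

If $J=1$, lower the entry $11$ of $z_1$ until $Q$ vanishes. This writes $z_1$ as a nonnegative combination of some $S(a,b)$ and $S(1,1)$, which gives two ordered classes.

If $J\ge2$, each $(z_{j-1},z_j)$ is an ordered pair. With the roots defined in Section 4.3, put
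$$
g_1:=z_1-t_1'z_2,\qquad g_j:=z_j-t_jz_{j-1}\quad(j\ge2).
$$
By Lemma 1, $g_k=m_kS(a_k,b_k)$, where $m_k>0$ and $(a_k,b_k):=M(g_k)$.

These margins are nondecreasing in $k$. Lemma 1 gives $M(g_1)\le M(g_2)$. For $2\le j<J$, there are two cases. If $Q(z_j)>0$, Lemma 2 gives $M(g_j)\le M(g_{j+1})$. If $Q(z_j)=0$, then $t_j=0$ and $g_j=z_j$, so Lemma 1 gives the same inequality.

Inverting the definitions yields
$$
z_1=\frac{g_1+t_1'g_2}{1-t_1't_2},\qquad z_j=t_jz_{j-1}+g_j\quad(j\ge2).\tag{8}
$$
Thus $z_j=\sum_kA_{jk}g_k$, where $A$ is a product of staircase matrices, one for each equation in (8). In particular, $A$ is TN.

In either case, we have written $z_j=\sum_k A_{jk}m_kS(a_k,b_k)$ with $A$ TN and the classes ordered. Define
$$
\Pr(X\in\text{band }j,\ \Theta=k):=A_{jk}\,m_k\,\{1+(\omega-1)a_kb_k\}.
$$
Within a band, let $X$ follow its observed conditional distribution independently of $\Theta$. Given $(X,\Theta)$, draw $(R,Y)$ according to L2. The probability of band $j$ and cell $(r,y)$ is then $\omega^{ry}(z_j)_{ry}$, as observed. The tables of values within a merged band are proportional, so they too are reproduced. This is an $\omega$-explanation in which L3 holds for all orders.

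**Step 4: Sufficiency for arbitrary $X$.** For each $n$, partition $\mathbb R$ into right-closed intervals at the points $k2^{-n}$, $|k|\le n2^n$. Attach null intervals to a neighbor, and merge neighbors with proportional tables. Step 3 applies to the resulting bands.

Given $X$, draw a class from its conditional distribution in the band containing $X$. Let $W_n\in[0,1]^2$ be the pair $(a_k,b_k)$ of that class. Write $S^\omega(a,b)$ for the probability table in L2, which is continuous in $(a,b)$. For every cell $I$ of the $m$th dyadic partition and every $n\ge m$,
$$
v(I)=E\big[1\{X\in I\}\,S^\omega(W_n)\big].\tag{9}
$$

Along a subsequence, $(X,W_n)$ converges in distribution to some $(X,W)$. The law of $X$ is fixed, so any indicator $1\{X\in I\}$ can be approximated in $L^1$, uniformly in $n$, by bounded continuous functions of $X$. Hence (9) holds with $W$ in place of $W_n$.

The support of $W$ is totally ordered. Otherwise it would contain two points with neighborhoods whose elements are pairwise incomparable. Both neighborhoods would receive mass from $W_n$ for large $n$, contradicting Step 3. Let $\Theta$ be the sum of the coordinates of $W$. On a totally ordered set, each coordinate is a nondecreasing function of this sum. Extending these functions monotonically to $\mathbb R$ gives $W=(a(\Theta),b(\Theta))$.

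Draw $(R,Y)$ from $S^\omega(W)$ given $(X,\Theta)$. Then L1 and L2 hold. The observed distribution is reproduced on all dyadic intervals, and hence everywhere.

It remains to check L3. Let $\Theta_n$ be the sum of the coordinates of $W_n$. For ordered intervals, the matrix $[\Pr(X\in I_i,\Theta_n\in B_l)]$ is the product of a staircase matrix, the TN joint probability matrix of Step 3, and another staircase matrix. It is therefore TN. This property passes to the limit when no endpoint of any $B_l$ is an atom of $\Theta$.

For general intervals, write each $B_l$ as a difference of half-lines. Replace $(-\infty,t]$ by $(-\infty,t+\epsilon]$ and $(-\infty,t)$ by $(-\infty,t-\epsilon]$. For small $\epsilon$, this preserves the ordering. Letting $\epsilon\downarrow0$ along values that avoid atoms proves L3 for every order. ∎

## APPENDIX C

### Proof of Theorem 2

By Theorem 1, consecutive adjusted tables form ordered pairs, so all the quantities are well defined. Take any $\omega$-explanation and its representation $(\mu_j)$ from Step 1. Each $\mu_j$ has the same null sets as the law of $\Theta$ given $X=j$.

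Suppose the essential supremum of $a$ under $\mu_j$ is below $a_j^+$, and choose $c$ strictly between them. The upper interval $H:=\{\theta:a(\theta)\ge c\}$ has $\mu_j(H)=0$. The minors of order two give
$$
\mu_{j-1}(H)\,\mu_j(H^c)\le\mu_{j-1}(H^c)\,\mu_j(H)=0,
$$
so $\mu_{j-1}(H)=0$ as well.

Replace $a$ by $\min(a/c,1)$. This gives a representation of $Tz_{j-1}$ and $Tz_j$, where $T$ is the invertible linear map
$$
(Tz)_{1y}=z_{1y}/c,\qquad(Tz)_{0y}=z_{0y}+z_{1y}-z_{1y}/c.
$$
Both tables are strictly positive, because $a<c$ almost everywhere under both measures. They are not proportional, and they satisfy A and B by Steps 1 and 2. So they form an ordered pair.

Since $Q(Tz)=Q(z)/c$, the root $t_j$ is unchanged. Lemma 1 then says that $T(z_j-t_jz_{j-1})$ is nonnegative. But its first margin is $a_j^+/c>1$, a contradiction. The argument for $b$ is identical.

In the explanation built from (8), band $j\ge2$ contains only the classes $1,\dots,j$, and class $j$ has positive weight. The margins of that class are $(a_j^+,b_j^+)$, so all the bounds on the suprema are attained.

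Finally, reverse the order of the bands and of $\theta$, and exchange the labels 0 and 1 in both indices of the adjusted tables. This maps representations to representations, with $(a,b)$ replaced by $(1-a,1-b)$. The claims about the infima follow. ∎

## APPENDIX D

### Proof of Proposition 1

Put $\epsilon:=\{\log(10/\alpha)/(2n)\}^{1/2}$. An empirical c.d.f. deviates from its population counterpart by more than $\epsilon$ in supremum norm with probability at most $2e^{-2n\epsilon^2}$ (Massart (1990)). Apply this to $Y_1$. For each of the four cells, apply it also to the variable that equals $\arctan X$ in that cell and 2 otherwise. With probability at least $1-\alpha$, all five deviations are at most $\epsilon$.

On that event, sample tables computed with the true threshold are within $2\epsilon$ of $v(I)$ for every interval $I$. Using the sample threshold changes the outcome for at most a fraction $\epsilon+1/n$ of the observations. Every $\hat v(I)$ is therefore within $\delta_n$ of $v(I)$, and Theorem 1 gives $\Omega\subseteq\hat\Omega$.

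If $\omega\notin\Omega$, Theorem 1 provides a triple of intervals that strictly violates one of the inequalities. By continuity, the violation persists for all nearby values of $\omega$ and all nearby tables. Finitely many such neighborhoods cover $K$. The corresponding sample tables are consistent and $\delta_n\to0$, which proves the second claim. ∎
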